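# A Short Proof of the Regret Bound for Online Learning of Expanding Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the dynamic cumulative regret bound of Rey, Das, and Isufi for learning a Gaussian graphical model on a growing set of nodes. Their proof builds an auxiliary objective and an auxiliary algorithm in a fixed dimension, bounds a Hessian, and imports a contraction theorem. We give a short self-contained proof that needs none of these steps. The bound as printed is false, as a two-node example shows, so it cannot be proved without qualification. We prove an inequality valid for all the step sizes and weights they allow. It reduces to their bound, with identical constants, under three conditions that their argument takes for granted. Counterexamples show that none of the three can be dropped.

## I. Introduction

Online topology inference refines the estimate of a graph each time a new signal is observed. Its accuracy is often measured by the accumulated distance to the offline solutions, called the dynamic cumulative regret. Rey, Das, and Isufi [1] proposed a projected proximal gradient (PPG) method for graphs that gain nodes over time. Their main theorem bounds its regret by the path length of the offline solutions.

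In a fixed dimension, such bounds are well understood. Mokhtari et al. [2] obtained one for projected gradient descent, and the proof in [1] is a reduction to their Proposition 2. The shortest arguments we know combine a contraction with the triangle inequality [3], [4], an outline also used in graph learning [5]. For the log-determinant loss, Guillot et al. [6] derive the contraction from a Jacobian and the mean value inequality.

Two features of [1] prevent these results from giving its bound directly. First, the algorithm thresholds and then projects, and a composition of proximal maps need not be the proximal map of the sum [7]. Second, the online and offline objectives differ, since each penalizes the distance to its own previous solution.

We keep the outline of [3], [4] and obtain the contraction from one algebraic identity, using a classical device for Lipschitz functions of matrices [8]. After fixing the setting in Section II, we make the following contributions.

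- We state a corrected regret bound in Section III and recover from it the bound of [1] with its exact constants. Appendices A and B contain the entire proof.
- We show in Section IV that the printed statement is false, and that it fails when any one of our three conditions is removed.

Section V concludes the paper.

## II. Fundamentals of online learning on expanding graphs

We work with real symmetric matrices, the inner product $\langle A,B\rangle=\operatorname{tr}(AB)$, and the Frobenius norm $\|\cdot\|$. Fix $\epsilon,\sigma>0$ and $\lambda,\alpha\ge0$. The graph at time $t$ has $N_t\ge N_{t-1}$ nodes, and the feasible set is

$$\mathcal S_{N_t}=\{S\in\mathbb R^{N_t\times N_t}:\ 0\preceq S\preceq\sqrt\sigma I\}.$$

At time $t$, an underline denotes zero-padding to size $N_t$, and $[S]$ is the top-left $N_{t-1}\times N_{t-1}$ block of $S$. Padding preserves distances and feasibility. This is all we need to know about the growth of the graph.

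Each entry of the sample covariance $\hat C_t$ is a convex combination of the corresponding entries of $\underline{\hat C}_{t-1}$ and $x_tx_t^\top$, where $x_t$ is the new signal. Our proof uses only the symmetry of $\hat C_t$.

**Offline solutions.** Given $S_0^*$, the matrix $S_t^*$ minimizes $F_t(S)+\lambda\|S\|_1$ over $\mathcal S_{N_t}$, where $\|S\|_1=\sum_{i,j}|S_{ij}|$ and

$$F_t(S)=\operatorname{tr}(S\hat C_t)-\log\det(S+\epsilon I)+\alpha\,d([S],S^*_{t-1}).\tag{1}$$

The distance satisfies $d\ge0$ and $d(V,V)=0$. In its first argument it is convex, with an $L$-Lipschitz gradient $\nabla d$ for some $L>0$. The Lipschitz property is assumed in [1], and convexity is implicit in its claim that the objective is strongly convex. The basic example is $d(U,V)=\frac12\|U-V\|^2$, with $L=1$.

**Online estimates.** Let $f_t$ be (1) with $\hat S_{t-1}$ in place of $S^*_{t-1}$. Starting from a feasible $\hat S_0$, the algorithm of [1] computes

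$$\check S_t=P\big(\underline{\hat S}_{t-1}-\eta\nabla f_t(\underline{\hat S}_{t-1})\big),\qquad \hat S_t=h\check S_t+(1-h)\underline{\hat S}_{t-1},\tag{2}$$

with $h\in(0,1]$ and $P=\Pi\circ\mathcal T$. Here $\mathcal T$ soft-thresholds each entry at level $\eta\lambda$. The map $\Pi$ is the projection onto $\mathcal S_{N_t}$, which clips eigenvalues to $[0,\sqrt\sigma]$. Our analysis also covers the variant in which $P$ is the *joint proximal map*

$$B\mapsto\arg\min_{S\in\mathcal S_{N_t}}\ \tfrac12\|S-B\|^2+\eta\lambda\|S\|_1 .\tag{3}$$

Projections and proximal maps are nonexpansive, so $P$ is nonexpansive in both cases. Every $\hat S_t$ is feasible by convexity.

## III. Dynamic cumulative regret analysis

Write $e_t=\|\hat S_t-S_t^*\|$ for the tracking error and $p_t=\|S_t^*-\underline S^*_{t-1}\|$ for the path increment. Theorem 1 of [1] asserts that, for $\eta\le\epsilon^2$ and $\rho=(1-h\eta/\sigma)^{1/2}$,

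$$\sum_{t=1}^Te_t\le K_1+K_2\sum_{t=2}^Tp_t,\qquad K_1=\frac{e_1-\rho e_T}{1-\rho},\quad K_2=\frac1{1-\rho}.\tag{4}$$

Our result involves three further quantities:

$$q=1-\frac{h\eta}{(\sqrt\sigma+\epsilon)^2},\qquad \kappa=\max\{1,\eta\alpha L\},\qquad r_t=\big\|P\big(S_t^*-\eta\nabla F_t(S_t^*)\big)-S_t^*\big\| .$$

The residual $r_t$ measures how far one offline PPG step moves the offline solution.

**Theorem 1.** *Let $0<\eta\le\epsilon^2$. For every $\rho\in[q,1)$, with $K_1$ and $K_2$ as in (4),*

$$\sum_{t=1}^Te_t\le K_1+K_2\sum_{t=2}^T(\kappa p_t+hr_t).\tag{5}$$

*Moreover, $r_t\le2\eta\lambda N_t$. We have $r_t=0$ if $0\prec S_t^*\prec\sqrt\sigma I$, or if $P$ is the map (3).*

Appendix A gives the proof. The bound of [1] is a special case.

**Corollary 1.** *Let $0<\eta\le\epsilon^2$ and $\rho=(1-h\eta/\sigma)^{1/2}$. Then (4) holds under the following conditions.*

- **(C1)** *$r_t=0$ for $t\ge2$. It suffices that $\lambda=0$, or that $0\prec S_t^*\prec\sqrt\sigma I$ for $t\ge2$, or that (3) is used.*
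- **(C2)** *$\eta\alpha L\le1$. It suffices that $\alpha L\le\epsilon^{-2}$.*
- **(C3)** *$q\le\rho$. It suffices that $\sigma\ge9\epsilon^2$.*

*Proof.* Only the last sufficient condition needs checking. Put $y=h\eta/\sigma\le1/9$. Then $0<q\le1-9y/16$, so $q^2\le1-9y/8+81y^2/256\le1-y$. ∎

Each condition corresponds to a step that Appendix B of [1] takes for granted. That appendix treats thresholding and projection as a single projected step, which presumes (C1). It omits $\alpha d$ from the Hessian when deriving the Lipschitz constant $\epsilon^{-2}$, while (C2) only needs this constant for the term $\alpha d$ itself. It also approximates the strong convexity constant $(\sqrt\sigma+\epsilon)^{-2}$ by $\sigma^{-1}$. With the exact constant, one has $\rho=\sqrt q$ and (C3) always holds.

Theorem 1 also allows the choice $\rho=q$. This gives $K_2=(\sqrt\sigma+\epsilon)^2/(h\eta)$, about half the value in [1] when $\epsilon\ll\sqrt\sigma$.

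Finally, the closest earlier result is [4, Lemma 1 and Theorem 1], which allows errors in the gradient and in the proximal map. Treating the mismatch between $f_t$ and $F_t$ as a gradient error puts $q+h\eta\alpha L$ in place of $\kappa$. This exceeds one as soon as $\alpha L>(\sqrt\sigma+\epsilon)^{-2}$. The ball argument in Appendix A keeps the coefficient equal to one up to $\alpha L=1/\eta$.

## IV. Counterexamples using controlled data

Each example runs the algorithm of [1] and violates exactly one condition of Corollary 1. Note that for $T=2$, the bound (4) is equivalent to

$$e_2\le\rho e_1+p_2.\tag{6}$$

**Active spectral constraint.** Take two nodes, $\epsilon=\eta=h=1$, $\sigma=9$, $\alpha=0$, and $\lambda=1/4$. Consider the complementary orthogonal projectors

$$Q_\pm=\frac12\begin{bmatrix}1&\pm1\\ \pm1&1\end{bmatrix}.$$

Let $x_t=(2,2)^\top$ and $\hat C_0=8Q_+$, so that $\hat C_t=8Q_+$ for all $t$.

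At $Q_-$, the gradient of $F_t$ is $7Q_+-\frac12Q_-$ and the matrix of signs is $2Q_-$. Hence $7Q_+$ is a subgradient of the offline objective there. Every feasible $S$ satisfies $\langle Q_+,S-Q_-\rangle=\langle Q_+,S\rangle\ge0$. By strict convexity, $S_t^*=Q_-$, and so $p_t=0$.

Now start from $\hat S_0=3Q_-$. The gradient step gives $-7Q_++\frac{13}4Q_-$, whose entries are $-15/8$ and $-41/8$. Thresholding therefore adds $\frac12Q_+$, and clipping returns $3Q_-$. Thus $e_t=2$ for all $t$, and (4) reads $2T\le2$, which is false for $T\ge2$.

The regret grows linearly while the path length is zero, so larger constants cannot repair (4). For fixed $T$, the violation persists under small perturbations of the signals. It therefore has positive probability under a nondegenerate Gaussian model.

**Strong temporal penalty.** Take one node, $\epsilon=\eta=h=1$, $\sigma=9$, $\lambda=0$, $d(u,v)=\frac12(u-v)^2$, and any $\alpha>1$. With $\hat S_0=S_0^*=0$ and $\hat C_1=1$, we get $\hat S_1=S_1^*=0$. For small $\delta>0$, choose $x_2$ so that $\hat C_2=(1+\delta)^{-1}-\alpha\delta$. Then $S_2^*=\delta$ and $\hat S_2=1-\hat C_2$, so

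$$e_2=\alpha\delta-\frac{\delta^2}{1+\delta}>\delta=p_2 .$$

Since $e_1=0$, this contradicts (6). Hence the constant $1$ in (C2) cannot be increased.

With $\alpha=0$, the same construction gives $\hat S_2\ne S_1^*$. This refutes Lemma 1 of [1], which claims $\|\hat S_2-S_1^*\|\le\rho e_1$, even when (C1)–(C3) hold.

**Overestimated curvature.** Take one node, $\alpha=\lambda=0$, and $\hat C_t=(\sqrt\sigma+\epsilon)^{-1}$, so that $S_t^*=\sqrt\sigma$ and $p_t=0$. No clipping occurs, and (2) gives

$$e_t=\Big(1-\frac{h\eta}{(\hat S_{t-1}+\epsilon)(\sqrt\sigma+\epsilon)}\Big)e_{t-1}.$$

As $\hat S_0\uparrow\sqrt\sigma$, the ratio $e_2/e_1$ tends to $q$. Thus (6) fails for some initialization whenever $\rho<q$. For instance, $\epsilon=\sigma=\eta=h=1$ gives $\rho=0$ and $q=3/4$.

## V. Conclusion

We bounded the regret on an expanding graph by comparing two consecutive time instants in the current dimension. The argument yields the bound of [1] under (C1)–(C3), none of which can be omitted, and the corrected bound (5) in general. Replacing the PPG step by the joint proximal map makes (C1) automatic, at the price of a more expensive iteration.

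## Appendix A: Proof of Theorem 1

Fix $t$, and define

$$G(S)=S-\eta\hat C_t+\eta(S+\epsilon I)^{-1},\qquad \theta=1-\frac{\eta}{(\sqrt\sigma+\epsilon)^2}\in(0,1).$$

We use two elementary inequalities, both derived in Appendix B.

**Lemma 1.**

*(a) For $X,Y\in\mathcal S_{N_t}$, we have $\|G(X)-G(Y)\|^2\le\theta\langle G(X)-G(Y),X-Y\rangle$. In particular, $\|G(X)-G(Y)\|\le\theta\|X-Y\|$.*

*(b) For all $U,V$, we have $\nabla d(V,V)=0$ and $\|\nabla d(U,V)\|^2\le L\langle\nabla d(U,V),U-V\rangle$.*

**Bounding one step.** For $t\ge2$, put $X=\underline{\hat S}_{t-1}$, $Y=\underline S^*_{t-1}$, and $Z=S_t^*$. All three lie in $\mathcal S_{N_t}$, with $\|X-Y\|=e_{t-1}$ and $\|Z-Y\|=p_t$.

Since $\nabla d(V,V)=0$, the online step is $\check S_t=P(G(X))$. The offline gradient step is $Z-\eta\nabla F_t(Z)=G(Z)-W$, where $W$ is $\eta\alpha\nabla d([Z],S^*_{t-1})$ padded with zeros. Set $E=G(Z)-G(Y)$. The nonexpansiveness of $P$ and Lemma 1(a) give

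$$\|\check S_t-Z\|\le\|G(X)-G(Z)+W\|+r_t\le\theta e_{t-1}+\|W-E\|+r_t .$$

By Lemma 1, both $A=E$ and $A=W$ satisfy $\|A\|^2\le\kappa\langle A,Z-Y\rangle$. Completing the square, this says that

$$\big\|A-\tfrac\kappa2(Z-Y)\big\|\le\tfrac\kappa2\,p_t .$$

So $E$ and $W$ lie in one ball of diameter $\kappa p_t$, and $\|W-E\|\le\kappa p_t$. Since $\|X-Z\|\le e_{t-1}+p_t$ and $h\theta+1-h=q\le\rho$, the averaging in (2) yields

$$e_t\le h(\theta e_{t-1}+\kappa p_t+r_t)+(1-h)(e_{t-1}+p_t)\le\rho e_{t-1}+\kappa p_t+hr_t .$$

**Summing over time.** Let $R=\sum_{t=1}^Te_t$. Adding these inequalities for $t=2,\dots,T$ gives

$$R-e_1\le\rho(R-e_T)+\sum_{t=2}^T(\kappa p_t+hr_t),$$

which rearranges to (5).

**Bounding the residual.** Let $B=Z-\eta\nabla F_t(Z)$. By first-order optimality of $Z$, there is a subgradient $\Gamma$ of $\|\cdot\|_1$ at $Z$ such that

$$Z=\Pi(B-\eta\lambda\Gamma).\tag{7}$$

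Here $|\Gamma_{ij}|\le1$, and $\Gamma_{ij}=\operatorname{sign}Z_{ij}$ when $Z_{ij}\ne0$. Equation (7) is also the optimality condition of (3), so $r_t=0$ for that map.

Now let $P=\Pi\circ\mathcal T$. The entries of $\mathcal T(B)$ and of $B-\eta\lambda\Gamma$ are within $\eta\lambda$ of those of $B$. As $\Pi$ is nonexpansive, $r_t\le2\eta\lambda N_t$. If $0\prec Z\prec\sqrt\sigma I$, no eigenvalue is clipped in (7). Then $B=Z+\eta\lambda\Gamma$, so $\mathcal T(B)=Z$ and $r_t=0$. ∎

## Appendix B: Proof of Lemma 1

**Part (a).** As in [8], we use the eigenvectors of one matrix on the left and those of the other on the right. Choose orthonormal bases with $Xu_i=a_iu_i$ and $Yv_j=b_jv_j$, and put $D_{ij}=u_i^\top(X-Y)v_j=(a_i-b_j)u_i^\top v_j$. Then

$$u_i^\top\big(G(X)-G(Y)\big)v_j=\Big(a_i-b_j+\frac\eta{a_i+\epsilon}-\frac\eta{b_j+\epsilon}\Big)u_i^\top v_j=m_{ij}D_{ij},$$

where

$$m_{ij}=1-\frac{\eta}{(a_i+\epsilon)(b_j+\epsilon)} .$$

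Since $\eta\le\epsilon^2$ and $a_i,b_j\in[0,\sqrt\sigma]$, we have $0\le m_{ij}\le\theta$. Hence $\sum_{i,j}m_{ij}^2D_{ij}^2\le\theta\sum_{i,j}m_{ij}D_{ij}^2$. This is the first claim, written in the orthonormal basis $\{u_iv_j^\top\}$ of $\mathbb R^{N_t\times N_t}$. The second follows from the Cauchy–Schwarz inequality.

**Part (b).** This is a case of the Baillon–Haddad inequality [9], and we include its standard proof. The function $\phi=d(\cdot,V)$ attains its minimum value $0$ at $V$, so $\nabla\phi(V)=0$. Let $g=\nabla\phi(U)$. Apply the bound $\phi(A+H)\le\phi(A)+\langle\nabla\phi(A),H\rangle+\frac L2\|H\|^2$ at $V$ and at $U$ to get

$$\phi(V+g/L)\le\frac{\|g\|^2}{2L},\qquad 0\le\phi(U-g/L)\le\phi(U)-\frac{\|g\|^2}{2L}.$$

Together with convexity, these give $0\ge\phi(V+g/L)-\phi(U)\ge\langle g,V+g/L-U\rangle$, which is the claim. ∎
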